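# Instance-Optimal Multi-Layer Resource Allocation for Well-Conditioned Utilities in Reversible Markov Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study users who must divide a fixed supply of resources exactly in every time slot, while their utilities change and their messages are delayed. We give a multi-layer price algorithm whose expected utility loss is at most $C\kappa^{3/2}$ times that of the best causal protocol on the same instance. Here $C$ is an absolute constant and $\kappa$ bounds the condition number of each user's utility. The result holds on every network with fixed, known, symmetric delays, for smooth and strongly concave utilities driven by independent reversible Markov chains with nonnegative eigenvalues. The competing protocol may know all utility functions and statistics and use unlimited bandwidth. The algorithm knows only the delays and a smoothness bound for each user, and each user sends on average at most one price vector per slot. For a single resource, local limits that are uniformly inactive at the optimum can also be enforced, at an additional cost that depends on the margin and is logarithmic in the diameter. In contrast, every tree architecture of fixed depth loses a polynomial factor already on a path.**

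***Index Terms*— Communication delay, distributed computation, instance optimality, network resource allocation.**

## I. Introduction

This paper asks how well a network can share resources when demand changes while the control messages are still in transit. Nearby users can trade quickly, but they have little to trade. Distant users form a larger pool, but their information is old. Layered control is the usual engineering answer: fast local markets absorb what they can, and slower, wider markets correct the rest. We show that, in a broad class of environments, a suitable layered design cannot be improved by more than a constant factor by any other method.

Network utility maximization (NUM) [1], [2] and its decompositions [3] were developed mainly for static demand. Karakoç, Scaglione, Nedić, and Reisslein [4] proposed multi-layer NUM (ML-NUM), in which operators arranged in a tree exchange prices on nested time-scales. They bound the tracking error of each layer and compare the latency with that of a two-layer system. Their experiments single out fast, feasible local reactions as a main benefit, and they ask about multiple resources, users attached to several operators, and meshed networks. Their bounds leave open how much of the loss is unavoidable and whether layering comes close to that limit.

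Center-free methods [5], [6] keep the allocation feasible at all times, and delay-tolerant versions are surveyed in [7]. For heterogeneous delays, [8], [9] give stability conditions that limit the sum of gain times delay at a node, and [9] obtains rates governed by a spectral gap. Optimal complexity results such as [10] concern static problems and worst-case objectives. Goel *et al.* [11] give competitive two-time-scale controllers that use predictions, in a model without communication delay.

The value of delayed information is a classical subject of team theory [12]. The closest model to ours is that of Van Zandt [13] and its companion papers, which evaluate real-time hierarchical allocation with quadratic costs. Ballotta *et al.* [14] show that latency can make sparse control better than centralized control. Moeller and Krishnamachari [15] optimize the observation radius for quadratic teams that use synchronized snapshots. For known linear-quadratic models, Lamperski and Lessard [16] compute optimal controllers by splitting the noise according to which nodes have seen it, an idea that our lower bound also uses. These works treat quadratic costs with known statistics, or compare restricted architectures. To our knowledge, no algorithm that is ignorant of the utilities and their statistics was known to be within a network-independent factor of all causal protocols.

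### A. Contributions

Our main result is Theorem 4. For smooth, strongly concave utilities and independent reversible Markov states (assumptions **a.1**–**a.3**), one explicit algorithm satisfies
$$\mathrm{OPT}\le \mathrm{ALG}\le C\kappa^{3/2}\,\mathrm{OPT}.$$
The constant does not depend on the topology, the number of users or resources, the users' sizes, or the speed of their dynamics. It is large, and we have not optimized it.

The proof has three parts. First, every network has, at every scale, overlapping clusters with at most four operators per user that detect price disagreement inside every ball (Sec. III-A). Second, if each layer acts on the difference between two consecutive layer prices, all layers can run together with step sizes inversely proportional to their own delays, however many layers there are (Sec. III-C). Third, feasibility forces the response to any new information to sum to zero inside the ball that the information has reached. This yields a lower bound that the algorithm matches (Sec. IV). Sec. V computes the optimal loss in examples and shows that trees of fixed depth are far from optimal.

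Overlapping clusters go back to sparse covers [17], and sums of multilevel corrections to multilevel preconditioning [18]. We analyze delays with virtual iterates, in the spirit of [19].

## II. Problem Formulation

There are $N\ge2$ users. A message between users $i$ and $j$ takes $d(i,j)$ slots, where $d$ is an integer-valued metric, such as the shortest-path delay in a connected graph. Let $D$ be the diameter and $B(j,r)=\{i:d(i,j)\le r\}$.

In slot $t$, user $i$ has a private state $\theta_i(t)$ and consumes $x_i(t)\in\mathbb R^n$. The ideal allocation $x^*(t)$ solves
$$\max_x\ \sum_{i=1}^N U_i(x_i,\theta_i(t))\quad\text{s.t.}\quad\sum_{i=1}^N x_i=R_{\rm tot}.\tag{1}$$
Thus the whole supply is allocated. Local limits on $x_i$ are treated in Sec. IV-D.

A *protocol* is any rule under which $x_i(t)$ depends only on the states $\theta_j(s)$ with $s\le t-d(i,j)$ and on independent shared randomness, and $\sum_i x_i(t)=R_{\rm tot}$ almost surely for every $t$. Its loss is
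$$\mathrm{loss}(t)=\sum_i\big[U_i(x_i^*(t),\theta_i(t))-U_i(x_i(t),\theta_i(t))\big].$$
The benchmark is
$$\mathrm{OPT}=\inf_{\text{protocols}}\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{loss}(t).\tag{2}$$
The infimum is taken separately for each instance, with no limit on communication or computation. We write $\mathrm{ALG}$ for the corresponding $\limsup$ under our algorithm.

## III. Distributed Algorithm and Its Convergence

We make the following assumption:

**a.1)** There are known weights $w_i>0$ and a number $\kappa\ge1$ such that, for every $\theta$, the function $U_i(\cdot,\theta)$ is $1/(\kappa w_i)$-strongly concave on $\mathbb R^n$ and has a $1/w_i$-Lipschitz gradient.

The weights may differ arbitrarily between users. We use the scaled allocations $z_i=x_i/w_i$ and the inner product $\langle f,g\rangle=\sum_iw_if_i^\top g_i$, with norm $\|\cdot\|$. For a set $B$ of users, $\Pi_B$ is the orthogonal projection onto the vectors supported on $B$ with $\sum_iw_if_i=0$. Thus $\|\Pi_Bf\|^2=\min_\mu\sum_{i\in B}w_i|f_i-\mu|^2$. Let $\mathcal H_0$ be the space of all vectors with zero weighted sum.

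In these coordinates, the total utility is $1$-smooth and $1/\kappa$-strongly concave. Its gradient is the vector of prices $p_i(t)=\nabla U_i(x_i(t),\theta_i(t))$. At the optimum, all prices equal a common value $\lambda^*(t)$. Define
$$e=z-z^*,\qquad u_i=p_i-\lambda^*,\qquad G=-\langle u,e\rangle .$$
For feasible $z$ we have $e\in\mathcal H_0$. Concavity, cocoercivity, and strong concavity then give
$$G\ge\max\{\|u\|^2,\ \|e\|^2/\kappa\},\tag{3}$$
$$\|e\|^2/(2\kappa)\le\mathrm{loss}\le G.\tag{4}$$

### A. Construction of the Layers

In one layer, each user $i$ has a list of four operators $o_1(i),\dots,o_4(i)$, with repetitions allowed. Each operator is hosted at a user. Given a vector $f$, each operator averages over its users, and each user averages the replies:
$$\mu_a(f)=\frac{\sum_{(i,l):\,o_l(i)=a}w_if_i}{\sum_{(i,l):\,o_l(i)=a}w_i},\qquad (Pf)_i=\frac14\sum_{l=1}^4\mu_{o_l(i)}(f).\tag{5}$$
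The map $P$ is self-adjoint and positive semidefinite, has nonnegative entries, and fixes constant vectors. With $Q=I-P$,
$$\langle f,Qf\rangle=\tfrac14\sum_{i,l}w_i|f_i-\mu_{o_l(i)}(f)|^2,$$
so $0\preceq Q\preceq I$.

**Theorem 1:** For every finite metric, all positive weights, and every $r>0$, the lists can be chosen so that each user is within distance $7r$ of its operators and
$$Q\succeq\tfrac1{16}\,\Pi_{B(j,r)}\qquad\text{for all }j.\tag{6}$$
If $r\ge D$, then $P$ can be taken to be the global weighted average.

*Proof:* See Appendix A. ∎

No bound on degrees or on the growth of balls is needed. A partition cannot satisfy (6) with any positive constant if it splits a ball, since a vector that is constant on each cluster then has $Qf=0$.

### B. The Multi-Layer Algorithm

Let $K=1+\lceil\log_2D\rceil$, $r_k=2^{k-1}$, and $\tau_k=16r_k$ for $k=1,\dots,K$. Layer $k$ is given by Theorem 1 with $r=r_k$, and its maps are $P_k$ and $Q_k$. Put $r_0=0$ and $P_0=I$. The layer-$k$ prices are $\lambda^k(t)=P_kp(t)$, with $p(t)=0$ for $t<0$. From any fixed feasible $x(0)$, the users iterate
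$$x_i(t)=x_i(t-1)+\gamma w_i\sum_{k=1}^K\frac{\lambda_i^{k-1}(t-\tau_k)-\lambda_i^k(t-\tau_k)}{\tau_k},\qquad 0<\gamma\le\tfrac18 .\tag{7}$$

A round trip in layer $k$ takes at most $14r_k<\tau_k$ slots, so (7) respects the delays. Each $P_k$ preserves the weighted sum, so every iterate is feasible. Hence (7) is a protocol. As in the resource update of ML-NUM [4], resources move according to the difference between the prices of consecutive layers. Here, however, no layer waits for another to converge.

*Decimated updates:* Layer $k$ needs to communicate only once in $\tau_k=2^{k+3}$ slots. Let $S(t)=\sum_{s\le t}p(s)$. Let $J_m$ replace a sequence by its least-squares affine fit on each block $[l2^m,(l+1)2^m)$, $l\in\mathbb Z$. The decimated algorithm is
$$z(t)=z(0)+\gamma\sum_{k=1}^K\frac{P_{k-1}-P_k}{\tau_k}\,(J_{k+3}S)(t-2\tau_k),\qquad0<\gamma\le\tfrac1{20}.\tag{8}$$
After each block of $\tau_k$ slots, a user sends the two coefficients of its fit to its layer-$k$ operators. The replies give its entry of $P_kJ_{k+3}S$, and refitting gives its entry of $P_kJ_{k+4}S$. The block containing $t-2\tau_k$ ends before $t-\tau_k$, so (8) is also a protocol. Apart from any work as an operator, a user sends $\sum_k8/\tau_k\le1$ vectors of $\mathbb R^n$ per slot on average.

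Unless stated otherwise, the results below hold for both (7) and (8), with their respective ranges of $\gamma$.

### C. Convergence Results

Summation by parts gives
$$L:=\sum_{k=1}^K\frac{P_{k-1}-P_k}{\tau_k}=\sum_{k<K}\frac{Q_k}{2\tau_k}+\frac{Q_K}{\tau_K}.\tag{9}$$
In particular, $L\succeq I/\tau_K$ on $\mathcal H_0$. All inverses below are taken on $\mathcal H_0$.

For fixed $j$, the maps
$$\Delta_{j,k}=\Pi_{B(j,r_k)}-\Pi_{B(j,r_{k-1})},\qquad k=1,\dots,K,$$
are mutually orthogonal projections that sum to the identity on $\mathcal H_0$. Inserting (6) in (9) and summing by parts again, we obtain
$$L\succeq\sum_{k=1}^K\frac{\Delta_{j,k}}{256\,r_k}\qquad\text{for every }j.\tag{10}$$

We introduce the virtual iterate $y$, which includes all transfers still in transit, and a linear map $E$ on sequences:
$$y(t)=z(0)+\gamma L\sum_{s=0}^tu(s),\qquad y(t)-z(t)=\gamma(Eu)(t).\tag{11}$$
Here $u(s)=0$ for $s<0$. We may replace $p$ by $u$ in the updates because $P_{k-1}-P_k$ annihilates constant vectors. The next lemma is the reason that $\gamma$ need not decrease with $K$.

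**Lemma 1:** The vector $(Eu)(t)$ depends only on $u(s)$ for $t-3\tau_K\le s\le t$. The norm of $E$ on square-summable sequences is at most $4$ for (7) and at most $10$ for (8). In both cases, $\gamma\|E\|\le1/2$.

*Proof:* For (7), let $A_k$ be the moving average over the last $\tau_k$ slots, including the present one. Then
$$E=\sum_k(P_{k-1}-P_k)A_k=\sum_{k<K}Q_k(A_k-A_{k+1})+Q_KA_K .$$
The frequency response of $A_k$ is $a_k=\tau_k^{-1}\sum_{s=0}^{\tau_k-1}e^{-\mathrm i\omega s}$, and $a_{k+1}=a_k(1+e^{-\mathrm i\omega\tau_k})/2$. For $0<|\omega|\le\pi$, put $s_k=\tau_k|\sin(\omega/2)|$. Then
$$|a_k-a_{k+1}|=\frac{\sin^2(\omega\tau_k/2)}{s_k}\le\min\{s_k,1/s_k\}.$$
Since $s_{k+1}=2s_k$, these terms sum to at most $3$. Also $|a_K|\le1$ and $\|Q_k\|\le1$. Parseval's identity gives $\|E\|\le4$. The case (8) is treated in Appendix B. ∎

For any feasible comparison sequence $\xi(t)$, $t\ge-1$, in the scaled coordinates, define
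$$\bar u(t)=(\gamma L)^{-1}\big(\xi(t)-\xi(t-1)\big),\qquad V(t)=\tfrac12\big\langle y(t)-\xi(t),(\gamma L)^{-1}(y(t)-\xi(t))\big\rangle .$$
The increment of $y-\xi$ is $\gamma L(u-\bar u)$. Convexity of the quadratic form therefore gives
$$V(t)-V(t-1)\le\langle y(t)-\xi(t),\,u(t)-\bar u(t)\rangle .\tag{12}$$

**Theorem 2:** Let **a.1** hold and let the utilities be static. If $e(0)$ is supported in a ball of radius $r_k$, which is always true for $k=K$, then
$$\sum_{t\ge0}\Big(1+\frac{\gamma}{8\kappa\tau_K}\Big)^t\mathrm{loss}(t)\le\frac{640\,r_k}{\gamma}\,\|e(0)\|^2 .\tag{13}$$

*Proof:* See Appendix C. ∎

Thus convergence is linear, with time constant $\mathcal O(\kappa D/\gamma)$. The bound on the total cost of a local misallocation depends on its own radius and not on the size of the network.

## IV. Dynamic Allocation and Optimality Among All Protocols

### A. Tracking Arbitrary Variations

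**Lemma 2:** Let **a.1** hold. For every state sequence, every feasible sequence $\xi$, and every $T$,
$$\sum_{t=0}^TG(t)\le4V(-1)+15\sum_{t=0}^T\Big(\|z^*(t)-\xi(t)\|^2+\kappa\|\bar u(t)\|^2\Big).\tag{14}$$

*Proof:* Put $\eta=z^*-\xi$, so that $y-\xi=e+\gamma Eu+\eta$. With sums over $0\le t\le T$, let $\mathcal G=\sum G$, $X^2=\sum\|\eta\|^2$, and $Y^2=\kappa\sum\|\bar u\|^2$. By (3) and Lemma 1,
$$\sum\|u\|^2\le\mathcal G,\qquad\sum\|e\|^2\le\kappa\mathcal G,\qquad\sum\|\gamma Eu\|^2\le\mathcal G/4 .$$
Summing (12), and using $V(T)\ge0$ and the Cauchy–Schwarz inequality, we get
$$-V(-1)\le-\mathcal G+\tfrac12\mathcal G+X\sqrt{\mathcal G}+\tfrac32Y\sqrt{\mathcal G}+XY .$$
Since $(X+\frac32Y)\sqrt{\mathcal G}\le\mathcal G/4+(X+\frac32Y)^2$, it follows that
$$\mathcal G\le4V(-1)+4X^2+16XY+9Y^2\le4V(-1)+15(X^2+Y^2).\qquad∎$$

For example, suppose the optimum moves by at most $H$ per slot, in analogy with the $H$-stable model of [4]. Taking $\xi=z^*$ bounds the average loss by $15\kappa(\tau_KH/\gamma)^2$. A better choice of $\xi$ will give the main theorem.

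### B. A Lower Bound for Every Protocol

We now specify the random environment.

**a.2)** The states change in blocks of $b\ge1$ slots: $\theta_i(t)=\vartheta_i(\lfloor(t+\Phi)/b\rfloor)$. The $\vartheta_i$ are independent stationary Markov chains indexed by $\mathbb Z$. The phase $\Phi$ is independent of them, uniform on $\{0,\dots,b-1\}$, and available to all protocols. Also, $\mathbb E|\nabla U_i(0,\theta_i(t))|^2<\infty$.

**a.3)** Each chain is reversible. Its transition operator has an orthonormal basis of eigenfunctions in $L^2$ of the stationary law, with eigenvalues in $[0,1]$.

Examples are sampled reversible continuous-time chains on finite sets (such as on–off and birth–death sources), scalar Gauss–Markov processes with nonnegative correlation, and independent redraws as in block fading. Different users may have entirely different chains, and the utilities may depend on the states nonlinearly. Some assumption of this kind is needed: if the states are predictable or common to all users, then $\mathrm{OPT}=0$.

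Let $\varphi=\prod_i\varphi_i$ range over the products of eigenfunctions. Write $\rho_i$ for the eigenvalue of $\varphi_i$, and $\rho_\varphi=\prod_i\rho_i$. By **a.1** and **a.2**, the optimum is square integrable, so it has an expansion
$$z^*(t)=\sum_\varphi v_\varphi\,\varphi(\theta(t)).$$
If $\rho_\varphi<1$, then $\mathbb E\varphi=0$, and feasibility of $z^*$ gives $v_\varphi\in\mathcal H_0$. Terms with $\rho_\varphi=1$ are constant in time and are omitted from the bounds below.

Let $g_\varphi$ be the piecewise linear function on $[0,\infty)$ with $g_\varphi(0)=0$ and $g_\varphi(mb)=1-\rho_\varphi^m$ for integers $m\ge1$. It is nondecreasing and concave. Averaging over $\Phi$ shows that, for every linear map $A$ and integer $h\ge0$,
$$\mathbb E\|A(z^*(t)-z^*(t-h))\|^2=2\sum_\varphi g_\varphi(h)\|Av_\varphi\|^2 .\tag{15}$$
The quantity that governs the optimal loss is
$$\Psi=\sum_\varphi\ \min_j\ \sum_{k=1}^Kg_\varphi(r_k)\,\|\Delta_{j,k}v_\varphi\|^2 .\tag{16}$$
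In words, the part of a mode that requires coordination over distance $r_k$ is charged for the amount by which the mode changes in $r_k$ slots.

**Theorem 3:** Under **a.1**–**a.3**, every protocol satisfies $\mathbb E\,\mathrm{loss}(t)\ge\Psi/(4\kappa)$ in every slot.

*Proof:* By (4), it suffices to show that $\mathbb E\|e(t)\|^2\ge\Psi/2$. We may assume that $z=z(t)$ is square integrable. Condition on $\Phi$ and the shared randomness. Number the blocks so that the present one has index $0$, and suppose it began $a$ slots ago.

Reveal the chains from the past to the present, one user at a time. Let $\mathcal F_{j,m}$ be generated by all values before block $-m$ together with $\vartheta_1(-m),\dots,\vartheta_j(-m)$. The martingale differences
$$\mathsf M_{j,m}=\mathbb E[\,\cdot\mid\mathcal F_{j,m}]-\mathbb E[\,\cdot\mid\mathcal F_{j-1,m}],\qquad 1\le j\le N,\ m\ge0,$$
are mutually orthogonal projections.

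If $d(i,j)>a+mb$, then $z_i$ depends on chain $j$ only through its values before block $-m$. Since the chains are independent, $\mathsf M_{j,m}z_i=0$. Moreover, $\sum_iw_iz_i$ is constant, so $\mathsf M_{j,m}z$ has zero weighted sum. Hence $\mathsf M_{j,m}z$ lies in the range of $\Pi_{B(j,a+mb)}$. Bessel's inequality gives
$$\mathbb E\|e\|^2\ge\sum_{j,m}\mathbb E\big\|(I-\Pi_{B(j,a+mb)})\,\mathsf M_{j,m}z^*\big\|^2 .\tag{17}$$

To evaluate the right side, note that
$$\mathbb E[\varphi\mid\mathcal F_{j,m}]=\rho_\varphi^m\prod_{i\le j}\varphi_i(\vartheta_i(-m))\prod_{i>j}\rho_i\,\varphi_i(\vartheta_i(-m-1)).$$
For distinct $\varphi$ these variables are orthogonal. Subtracting the second moments for $j$ and $j-1$, we obtain, for any fixed linear map $A$,
$$\mathbb E\|A\,\mathsf M_{j,m}z^*\|^2=\sum_\varphi\rho_\varphi^{2m}c_{j,\varphi}\|Av_\varphi\|^2,\qquad c_{j,\varphi}=(1-\rho_j^2)\prod_{i>j}\rho_i^2 .$$
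The numbers $c_{j,\varphi}$ are nonnegative, do not depend on $m$, and satisfy $\sum_jc_{j,\varphi}=1-\rho_\varphi^2$. Averaging (17) over the conditioning therefore yields
$$\mathbb E\|e\|^2\ge\sum_\varphi\min_j\ \mathbb E\|(I-\Pi_{B(j,\zeta_\varphi)})v_\varphi\|^2 .$$
Here $\zeta_\varphi=a+mb$, where $a$ is uniform on $\{0,\dots,b-1\}$ and $m$ is independent of it with law $(1-\rho_\varphi^2)\rho_\varphi^{2m}$.

The balls around $j$ are nested, so the last expectation is at least $\sum_k\Pr(\zeta_\varphi\le r_{k-1})\|\Delta_{j,k}v_\varphi\|^2$. On the integers $h$, the function $\Pr(\zeta_\varphi<h)$ linearly interpolates the values $1-\rho_\varphi^{2m}$ at $h=mb$. It is thus at least $g_\varphi(h)$. By concavity,
$$\Pr(\zeta_\varphi\le r_{k-1})\ge g_\varphi(r_{k-1}+1)\ge g_\varphi(r_k)/2,$$
which proves the claim. ∎

### C. Instance Optimality

**Theorem 4:** Under **a.1**–**a.3**, on every network,
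$$\frac{\Psi}{4\kappa}\le\mathrm{OPT}\le\mathrm{ALG}\le\frac{2^{15}\sqrt\kappa}{\gamma}\,\Psi .\tag{18}$$
In particular, $\mathrm{ALG}\le2^{17}\gamma^{-1}\kappa^{3/2}\,\mathrm{OPT}$, where one may take $\gamma=1/8$ in (7) and $\gamma=1/20$ in (8).

*Proof:* Only the last inequality in (18) remains. Put $\tilde L=\gamma L/\sqrt\kappa$ and $\Gamma=256\sqrt\kappa/\gamma$.

We choose the comparison sequence by smoothing $z^*$. Take an orthonormal eigenbasis of $\tilde L$ on $\mathcal H_0$. For a basis vector $f$ with eigenvalue $\mu$, put $q=1/(1+\mu)$. Let $\xi(t)$ be the feasible vector with coordinates
$$\langle f,\xi(t)\rangle=(1-q)\sum_{h\ge0}q^h\langle f,z^*(t-h)\rangle .$$
This sequence is stationary and square integrable. With $\eta=z^*-\xi$, it satisfies $\xi(t)-\xi(t-1)=\tilde L\eta(t)$, so $\bar u=\eta/\sqrt\kappa$. Lemma 2 and (4) give
$$\mathrm{ALG}\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,G(t)\le30\,\mathbb E\|\eta\|^2 .$$

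The weights $(1-q)q^h$ form a probability distribution with mean $1/\mu$. By Jensen's inequality, (15), and the concavity of $g_\varphi$,
$$\mathbb E\langle f,\eta\rangle^2\le2\sum_\varphi\sum_h(1-q)q^hg_\varphi(h)\langle f,v_\varphi\rangle^2\le2\sum_\varphi g_\varphi(1/\mu)\langle f,v_\varphi\rangle^2 .$$
Summing over $f$, we get $\mathbb E\|\eta\|^2\le2\sum_\varphi\langle v_\varphi,g_\varphi(\tilde L^{-1})v_\varphi\rangle$.

Now fix $\varphi$ and $j$. By (10), $\tilde L\succeq L_j:=\sum_k\Delta_{j,k}/(\Gamma r_k)$. The slopes of $g_\varphi$ decrease to zero, so $g_\varphi(s)=\sum_{m\ge1}\alpha_m\min\{s,mb\}$ with $\alpha_m\ge0$. For $s,s'>0$ we have
$$\tfrac12\min\{s,s'\}\le(1/s+1/s')^{-1}\le\min\{s,s'\}.$$
Inversion reverses the order of positive definite maps. Consequently,
$$\begin{aligned}g_\varphi(\tilde L^{-1})&\preceq2\sum_m\alpha_m\Big(\tilde L+\frac I{mb}\Big)^{-1}\preceq2\sum_m\alpha_m\Big(L_j+\frac I{mb}\Big)^{-1}\\&\preceq2\sum_kg_\varphi(\Gamma r_k)\Delta_{j,k}\preceq2\Gamma\sum_kg_\varphi(r_k)\Delta_{j,k}.\end{aligned}$$
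Because (10) holds for all centers at once, we may choose the best $j$ separately for each $\varphi$. Thus $\mathbb E\|\eta\|^2\le4\Gamma\Psi$, and $\mathrm{ALG}\le120\,\Gamma\Psi\le2^{15}\sqrt\kappa\,\Psi/\gamma$. ∎

### D. Extension to Local Limits

Let $n=1$, and require also $x_i\in[m_i,M_i]$, both in (1) and for all protocols. Assumption **a.1** is then needed only on these intervals. This admits, for example, the utilities $\theta_i\log x_i$ when $m_i>0$ and $\theta_i$ lies in a compact positive interval. We assume that the limits are uniformly inactive at the optimum:

**a.4)** There are known $\lambda_0$ and $0<\delta<\bar\delta$ such that, for all states,
$$m_i+\delta w_i\le x_i^*\le M_i-\delta w_i,\qquad M_i-m_i\le\bar\delta w_i,\qquad|\lambda^*-\lambda_0|\le\bar\delta .$$

Put $\chi=6\bar\delta/\delta$. In place of $p_i$, user $i$ reports $\tilde p_i/\chi$, where
$$\tilde p_i=\begin{cases}\lambda_0-2\bar\delta,&x_i\ge M_i-\delta w_i/2,\\ \lambda_0+2\bar\delta,&x_i\le m_i+\delta w_i/2,\\ p_i,&\text{otherwise.}\end{cases}$$

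**Corollary 1:** Under **a.1**–**a.4**, run (7) with these reports and $\gamma=1/(8K)$, from a feasible point whose entries are at least $\delta w_i$ from their limits. Then all constraints hold in every slot, and
$$\mathrm{ALG}\le2^{20}K(\kappa\chi)^{3/2}\,\mathrm{OPT}.$$

The proof is given in Appendix D.

## V. Analytical Examples

Take $n=b=w_i=\kappa=1$ and $U_i=-(x_i-\theta_i)^2/2$. Let $\theta_i(t)=\rho\,\theta_i(t-1)+\varepsilon_i(t)$, with $0\le\rho<1$ and independent standard Gaussian innovations. Then $\mathsf M_{j,m}z^*=\rho^m\varepsilon_j(t-m)(\mathbf 1_{\{j\}}-\mathbf 1/N)$. The bound (17) is attained by the protocol
$$x(t)=\frac{R_{\rm tot}}N\mathbf 1+\sum_{j,m}\rho^m\varepsilon_j(t-m)\Big(\mathbf 1_{\{j\}}-\frac{\mathbf 1_{B(j,m)}}{|B(j,m)|}\Big).$$
Hence, on every network,
$$\mathrm{OPT}=\frac12\sum_{j=1}^N\sum_{m\ge0}\rho^{2m}\Big(\frac1{|B(j,m)|}-\frac1N\Big).\tag{19}$$
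As $\rho\to1$, this tends to $\Theta(N\log N)$ on a path and to $\Theta(N)$ on a square grid, both with unit link delays. By Theorem 4, our algorithm has the same orders.

A *tree architecture of depth $\ell$* is a rooted tree of depth at most $\ell$ whose leaves are the users and whose other nodes are hosted at arbitrary users. Messages follow tree edges, and the delay of an edge is the distance between its hosts. The architecture of [4] with $\ell+1$ layers has this form.

**Corollary 2:** In this example on a path of $N\ge8$ users, the least loss of any protocol on any tree architecture of depth $\ell$ is at least $\frac N{40}(N/8)^{1/\ell}$ in the limit $\rho\to1$.

The proof is given in Appendix E. Thus a central controller loses $\Omega(N^2)$ and a three-layer tree loses $\Omega(N^{3/2})$, whatever algorithm they run, while (7) loses $\mathcal O(N\log N)$. A tree needs depth $\Omega(\log N/\log\log N)$ to be within a constant of the optimum.

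## VI. Conclusion

For well-conditioned utilities in independent reversible Markov environments, we have determined the loss that delay imposes on feasible resource allocation, up to a factor depending only on $\kappa$. One multi-layer price algorithm attains it on every network. It uses logarithmically many layers, four operators per user in each layer, and a factor of two between consecutive time-scales. Within this class, prediction, knowledge of the statistics, and unlimited signaling together improve the loss by at most $\mathcal O(\kappa^{3/2})$.

Several questions remain open. We do not know the best dependence on $\kappa$, or whether the factor $K$ in Corollary 1 is necessary. Our results do not cover local limits that are active at the optimum, protocols that leave part of the supply unused, nonreversible or spatially correlated states, or delays that depend on the signaling load.

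## Appendix

### A. Proof of Theorem 1

We first need a fact about graphs. A stronger spectral statement, with a larger constant number of forests, is due to Chu *et al.* [20]. The short proof below uses the exchange argument familiar from determinant maximization (see, e.g., [21]).

**Lemma 3:** A finite graph with edge weights $\sigma_e>0$ has an edge subset $F$, which can be oriented with out-degree at most two, such that for every edge $aa'$ of the graph and every vertex function $\mu$,
$$\sigma_{aa'}|\mu_a-\mu_{a'}|^2\le\mathcal E(\mu):=\sum_{cc'\in F}\sigma_{cc'}|\mu_c-\mu_{c'}|^2 .$$

*Proof:* We treat each connected component separately. Let $\mathsf t(F)$ be the sum, over the spanning trees contained in $F$, of the product of their edge weights. Choose $F$ to maximize $2^{-|F|}\mathsf t(F)$. Then $F$ is connected and spanning. Let $R_e$ be the effective resistance in $F$ between the ends of $e$, with conductances $\sigma$.

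By the matrix-tree theorem and the matrix determinant lemma, adding or deleting $e$ multiplies $\mathsf t(F)$ by $1+\sigma_eR_e$ or $1-\sigma_eR_e$, respectively. In particular, for $e\in F$, the number $\sigma_eR_e$ is the probability that $e$ belongs to the weighted random spanning tree of $F$ [22, Ch. 4]. Maximality now gives $\sigma_eR_e\le1$ for all edges, and $\sigma_eR_e\ge1/2$ for $e\in F$.

The first inequality proves the displayed bound, since $|\mu_a-\mu_{a'}|^2\le R_{aa'}\mathcal E(\mu)$. A tree has at most $s-1$ edges inside a set of $s$ vertices, so by the second inequality $F$ has at most $2(s-1)$ edges there. By Hall's theorem, each edge of $F$ can be assigned to one of its ends, with at most two edges per vertex. ∎

*The lists.* Write $w(B)=\sum_{i\in B}w_i$. Scan the balls of radius $r$ in order of decreasing weight, and keep each one that is disjoint from those already kept. The centers $a$ of the kept balls $B_a$ are the operators. Join two operators if their distance is at most $6r$, with weight $\sigma_{aa'}=\min\{w(B_a),w(B_{a'})\}$, and apply Lemma 3.

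Every ball of radius $r$ meets a kept ball of at least its own weight. In particular, every user has an operator within distance $2r$. Let $o_1(i)$ be an operator $a$ with the largest $w(B_a)$ among those within distance $3r$ of $i$. If $i$ belongs to a kept ball $B_a$, let $o_2(i)=a$, and let $o_3(i),o_4(i)$ be the out-neighbors of $a$. Fill all unused positions with $o_1(i)$. All these operators are within distance $7r$ of $i$. If $r\ge D$, there is only one operator, and $P$ is the global average.

*The inequality.* Fix $f$, and put $\mu_a=\mu_a(f)$ and $E_l=\sum_iw_i|f_i-\mu_{o_l(i)}|^2$. Then $\sum_lE_l=4\langle f,Qf\rangle$. For an oriented edge $a\to a'$ of $F$,
$$\sigma_{aa'}|\mu_a-\mu_{a'}|^2\le\sum_{i\in B_a}w_i\Big(\tfrac32|f_i-\mu_a|^2+3|f_i-\mu_{a'}|^2\Big).$$
The kept balls are disjoint and the out-degrees are at most two, so $\mathcal E(\mu)\le3(E_2+E_3+E_4)$.

Let $B=B(j,r)$, and take a kept ball $B_a$ that meets $B$ and has $w(B_a)\ge w(B)$. Every $i\in B$ is within $3r$ of $a$. Hence $o_1(i)$ either equals $a$ or is joined to $a$ by an edge of weight at least $w(B)$. In both cases, $|\mu_{o_1(i)}-\mu_a|^2\le\mathcal E(\mu)/w(B)$. By the triangle and Cauchy–Schwarz inequalities,
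$$\|\Pi_Bf\|\le\Big(\sum_{i\in B}w_i|f_i-\mu_a|^2\Big)^{1/2}\le\sqrt{E_1}+\sqrt{\mathcal E(\mu)}\le2\Big(\sum_lE_l\Big)^{1/2}=4\langle f,Qf\rangle^{1/2}.\qquad∎$$

The lists can be computed in polynomial time if $16$ in (6) is replaced by $28$. In a component with $\nu$ vertices, start from a maximum-weight spanning tree, and add or delete an edge whenever this multiplies the objective by at least $1+1/(2\nu)$. The objective can grow by a factor of at most $\nu^{\nu-2}$, so there are $\mathcal O(\nu^2\log\nu)$ steps. At termination, $\sigma_eR_e\le2$ for all edges and $\sigma_eR_e\ge\frac12-\frac1{4\nu}$ on $F$. Any $s$ vertices then span at most $2s$ edges, and the rest of the proof applies.

### B. Proof of Lemma 1 for Decimated Updates

Here let $S(t)=\sum_{s\le t}u(s)$. By (8) and (11),
$$(Eu)(t)=\sum_k\frac{P_{k-1}-P_k}{\tau_k}\big[S(t)-S(t-2\tau_k)\big]+\sum_k\frac{P_{k-1}-P_k}{\tau_k}\big((I-J_{k+3})S\big)(t-2\tau_k).$$
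Both sums involve $S$ only on $[t-3\tau_K,t]$ and are unchanged when a constant is added to $S$. This proves the claim about dependence.

For the norm, we may assume that $u$ has finite support. Write $\|\cdot\|_2$ for the norm of a sequence. The first sum has norm at most $8\|u\|_2$, by the argument for (7) with windows of twice the length.

For the second sum, let $Z_m=J_{m-1}-J_m$, $m\ge1$. These are mutually orthogonal projections, and $I-J_{k+3}=\sum_{m\le k+3}Z_m$. Each $Z_m$ commutes with the maps $P_k$ and with shifts by multiples of $2^m$. Also, $\|P_{k-1}-P_k\|\le1$ and $\sum_{k:\,k+3\ge m}1/\tau_k\le2^{1-m}$. Grouping the terms by $m$, the squared norm of the second sum is therefore at most $4\sum_m4^{-m}\|Z_mS\|_2^2$.

Let $\bar J_m$ be the average over dyadic blocks of length $2^m$, and let $u_l=(\bar J_{l-1}-\bar J_l)u$ be the Haar components of $u$. The partial sums of $\bar J_mu$ are affine on each block of length $2^m$. The partial sums of $u_l$ have norm at most $2^{l-1}\|u_l\|_2$. Hence
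$$2^{-m}\|Z_mS\|_2\le2^{-m}\|(I-J_m)S\|_2\le\sum_{l=1}^m2^{l-1-m}\|u_l\|_2 .$$
Young's convolution inequality gives $\sum_m4^{-m}\|Z_mS\|_2^2\le\sum_l\|u_l\|_2^2\le\|u\|_2^2$. Thus $\|E\|\le8+2=10$. ∎

### C. Proof of Theorem 2

Take $\xi=z^*$, so that $\bar u=0$. Put $\epsilon=\gamma/(8\kappa\tau_K)$, $\beta=1+\epsilon$, and $\mathcal G=\sum_{t=0}^T\beta^tG(t)$. By Lemma 1, for every $a\le T$,
$$\sum_{t=a}^T\|\gamma(Eu)(t)\|^2\le\tfrac14\sum_{t=a-3\tau_K}^T\|u(t)\|^2 .$$
Multiply by $\beta^a-\beta^{a-1}$ and sum over all integers $a\le T$. With (3), this gives
$$\sum_{t=0}^T\beta^t\|\gamma(Eu)(t)\|^2\le\tfrac14\beta^{3\tau_K}\mathcal G\le0.36\,\mathcal G .$$
By (12) and $L\succeq I/\tau_K$,
$$\beta^{t+1}V(t)-\beta^tV(t-1)\le\beta^t\Big[-G+\langle\gamma Eu,u\rangle+\frac{\epsilon\tau_K}{2\gamma}\|e+\gamma Eu\|^2\Big].$$
Summing over $t$, we obtain
$$-V(-1)\le\Big[-1+0.6+\frac{(\sqrt\kappa+0.6)^2}{16\kappa}\Big]\mathcal G\le-0.24\,\mathcal G,$$
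so $\mathcal G\le5V(-1)$. If $e(0)$ is supported in $B(j,r_k)$, then $\Delta_{j,l}e(0)=0$ for $l>k$. Inverting (10) gives $V(-1)\le128r_k\|e(0)\|^2/\gamma$. Now use (4) and let $T\to\infty$. ∎

### D. Proof of Corollary 1

Redefine $u_i=(\tilde p_i-\lambda^*)/\chi$ and $G=-\langle u,e\rangle$. Within the limits, $|p_i-\lambda^*|\le|e_i|\le\bar\delta$. Hence all $\tilde p_i$ lie in $[\lambda_0-2\bar\delta,\lambda_0+2\bar\delta]$, and the entries of $u(t)$ differ by at most $4\bar\delta/\chi=2\delta/3$. Each $P_k$ is a stochastic matrix, so the first formula for $E$ in Lemma 1 gives
$$|y_i(t)-z_i(t)|\le\gamma K\cdot2\delta/3=\delta/12 .$$

Suppose that $y_i(t)>M_i/w_i-\delta/4$ for the first time. Then $z_i(t)>M_i/w_i-\delta/3$, so user $i$ makes the smallest possible report. By (9), $(Lu(t))_i\le0$, and thus $y_i(t)\le y_i(t-1)$, a contradiction. Therefore $z_i(t)\le M_i/w_i-\delta/6$ for all $t$. The lower limit is symmetric.

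When a report is modified, $|e_i|\in[\delta/2,\bar\delta]$ and $|\tilde p_i-\lambda^*|\in[\bar\delta,3\bar\delta]$, and the two differences have opposite signs. Otherwise **a.1** applies. In either case, $u_i=-s_ie_i$ for some $s_i\in[1/(\kappa\chi),1]$. So (3) holds with $\kappa\chi$ in place of $\kappa$. Modifying a report only increases $|p_i-\lambda^*|$, so $\mathrm{loss}\le\chi G$.

Lemma 2 and the bound on the average of $\mathbb E\,G$ in Theorem 4 use the reports only through (3). They give $\mathrm{ALG}\le2^{15}\chi\sqrt{\kappa\chi}\,\Psi/\gamma$. Theorem 3 applies unchanged to protocols that respect the limits, so $\Psi\le4\kappa\,\mathrm{OPT}$. ∎

### E. Proof of Corollary 2

A protocol on the tree is a protocol for the tree metric, so (19) applies with balls in that metric. Order the users uniformly at random. Then $1/|B(j,m)|-1/N$ is the probability that $j$ is first in $B(j,m)$ but not first overall. At $\rho=1$, the double sum in (19) is therefore the expected total distance from each user to its nearest predecessor.

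The paths to these predecessors connect all the leaves. After discarding any edges above the lowest common ancestor of all leaves, they cover every edge. It thus suffices to show that the tree has total length at least $N\Lambda/20$, where $\Lambda=(N/8)^{1/\ell}$.

If $\Lambda<2$, this follows because the length is at least $N-1$. Let $\Lambda\ge2$. At least $N/4$ leaves are at distance $N/4$ or more from the host of the root, and $\sum_{l=1}^\ell\Lambda^l<N/4$. For each such leaf, there is a least $l$ for which the $l$-th edge above it has length at least $\Lambda^l$. Charge the leaf to that edge.

Consider a charged edge, and let $l$ be the largest index with which it is charged. All leaves charged to it lie within distance $2\Lambda^{l-1}$ of the host of its lower end, so there are at most $5\Lambda^{l-1}$ of them. The edge has length at least $\Lambda^l$. Each charged leaf therefore accounts for length at least $\Lambda/5$, and the total is at least $N\Lambda/20$. ∎
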